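# A Short Convergence Proof for Two Methods for Solving Generalized Nash Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qu and Zhao proposed two descent methods for the generalized Nash equilibrium problem with a compact convex common strategy set and continuously differentiable costs, each convex in its player's own variables. Under a monotonicity assumption, they showed that the generated sequences are bounded and that their cluster points are normalized Nash equilibria. We give a shorter proof of both convergence theorems, with no additional hypothesis. A single passage to the limit serves both methods. For the second method, the remaining ingredient is a bound on the merit function by its gradient, valid on bounded sets and uniform in the large regularization parameter.

## 1. Introduction

In a generalized Nash equilibrium problem (GNEP), the players interact through their constraints as well as their costs; see [1] for a survey. Write $x=(x^1,\dots,x^N)=(x^\nu,x^{-\nu})\in\mathbb R^n$, where the block $x^\nu$ belongs to player $\nu$. A point $x\in X$ solves the GNEP if, for every $\nu$, the block $x^\nu$ minimizes the cost $\theta_\nu(\cdot,x^{-\nu})$ over $\{y^\nu:(y^\nu,x^{-\nu})\in X\}$. The following conditions are in force everywhere below.

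**Assumption 1.** The set $X\subset\mathbb R^n$ is nonempty, compact, and convex. Each $\theta_\nu:\mathbb R^n\to\mathbb R$ is continuously differentiable, and convex in $x^\nu$.

The Nikaido-Isoda function
$$
\Psi(x,y)=\sum_{\nu=1}^N\bigl[\theta_\nu(x)-\theta_\nu(y^\nu,x^{-\nu})\bigr]
$$
is then continuously differentiable and concave in $y$, and $\Psi(x,x)=0$.

**Definition 1.** A point $x\in X$ is a *normalized Nash equilibrium* if $\Psi(x,y)\le0$ for all $y\in X$.

Taking $y=(y^\nu,x^{-\nu})$ shows that such a point solves the GNEP.

For $t>0$, von Heusinger and Kanzow [2] considered
$$
V_t(x)=\max_{y\in X}\Bigl\{\Psi(x,y)-\frac t2\|x-y\|^2\Bigr\}.
$$
The maximizer $y_t(x)$ is unique by strong concavity. Their unconstrained merit function is $V_{\alpha\beta}=V_\alpha-V_\beta$, where $\beta>\alpha>0$. It is the analogue for games of the D-gap function for variational inequalities [3, 4]. We abbreviate
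$$
u=y_\alpha(x),\qquad w=y_\beta(x),
$$
and put
$$
a_{\alpha\beta}(x)=\frac{V_{\alpha\beta}(x)}{\beta-\alpha},\qquad
e_{\alpha\beta}(x)=\bigl[\beta(x-w)-\alpha(x-u)\bigr]^T(w-u). \tag{1}
$$

The only result we quote is the classical rule for differentiating a maximum.

**Theorem 2** (Danskin [5]). *Let $f$ and $\nabla_xf$ be continuous on $\mathbb R^n\times X$, with $X$ compact. If $f(x,\cdot)$ has a unique maximizer $y(x)$ on $X$ for each $x$, then $x\mapsto\max_{y\in X}f(x,y)$ is continuously differentiable, with gradient $\nabla_xf(x,y(x))$.*

As in [2], it gives
$$
\nabla V_{\alpha\beta}(x)=\nabla_x\Psi(x,u)-\nabla_x\Psi(x,w)+\beta(x-w)-\alpha(x-u). \tag{2}
$$

A stationary point of $V_{\alpha\beta}$ need not be an equilibrium. For monotone variational inequalities, Solodov and Tseng [6] overcame this by letting $\alpha\to0$ and $\beta\to\infty$ during the descent. Qu and Zhao [7] gave two methods of this kind for the GNEP. Related algorithms appear in [8] for games and in [9] for abstract equilibrium problems.

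We reprove the two main results of [7], its Theorems 10 and 12. The only earlier proofs we know are those in [7], and we keep their general plan of making the two quantities in (1) small. We simplify the argument in two places.

* To identify cluster points, [7] uses the first-order conditions at both $u$ and $w$, splits $e_{\alpha\beta}$ into two nonnegative parts, and estimates $V_\alpha$ from both sides by an auxiliary function. We use the first-order condition at $w$ alone, in the single chain (7). We need neither the sign of $e_{\alpha\beta}$ nor the estimates of $V_\alpha$.
* For the second method, [7] first proves that the values of $a_{\alpha\beta}$ converge, by quoting a lemma on sequences. It then excludes a positive limit by showing that $\beta(x-w)$ would make the gradient blow up. We use the same term to bound $V_{\alpha\beta}$ directly by its gradient. Boundedness of the values of $a_{\alpha\beta}$ then gives at once that they are $O(1/\beta)$.

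Section 2 recalls the monotonicity assumption of [7]. Section 3 contains the estimates, and Section 4 states the two methods and proves their convergence.

## 2. Main Assumption

Let $d_\nu=\nabla\theta_\nu(w^\nu,x^{-\nu})-\nabla\theta_\nu(u^\nu,x^{-\nu})\in\mathbb R^n$, and let $d_\nu^\nu$ be its $\nu$th block. The hypothesis of [7] reads as follows.

**Assumption 2.** For all $\beta>\alpha>0$ and $x\in\mathbb R^n$,
$$
\sum_{\nu=1}^N d_\nu^T(w-u)\ \ge\ \sum_{\nu=1}^N (d_\nu^\nu)^T(w^\nu-u^\nu).
$$

In [7] this is required only when $u\ne w$, but otherwise both sides vanish.

The vector $\nabla_x\Psi(x,u)-\nabla_x\Psi(x,w)$ is the sum of the vectors $d_\nu$, each with its $\nu$th block replaced by zero. Assumption 2 therefore says that this vector has a nonnegative inner product with $w-u$. By (1) and (2),
$$
e_{\alpha\beta}(x)\le\nabla V_{\alpha\beta}(x)^T(w-u)\le\operatorname{diam}(X)\,\|\nabla V_{\alpha\beta}(x)\|. \tag{3}
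$$
This observation, which is in [7], is our only use of Assumption 2.

## 3. Properties of $V_{\alpha\beta}(x)$

This section needs only Assumption 1. We start with two standard inequalities.

**Lemma 3.** *For $\beta>\alpha>0$, $x\in\mathbb R^n$, and $y\in X$,*
$$
\tfrac12\|x-w\|^2\le a_{\alpha\beta}(x), \tag{4}
$$
$$
\Psi(x,y)\le\Psi(x,w)+\beta(x-w)^T(w-y). \tag{5}
$$
*In particular, every zero of $V_{\alpha\beta}$ is a normalized Nash equilibrium.*

*Proof.* Testing the maximum that defines $V_\alpha(x)$ at $w$ gives $V_\alpha(x)\ge V_\beta(x)+\frac{\beta-\alpha}{2}\|x-w\|^2$, which is (4). Concavity, followed by the first-order condition for the maximizer $w$, gives
$$
\Psi(x,y)-\Psi(x,w)\le\nabla_y\Psi(x,w)^T(y-w)\le\beta(x-w)^T(w-y).
$$
If $V_{\alpha\beta}(x)=0$, then $x=w\in X$ by (4), and (5) becomes $\Psi(x,y)\le0$. ∎

For sequences $x^k\in\mathbb R^n$ and $\beta_k>\alpha_k>0$, we write $u^k,w^k,a_k,e_k$ for the values of $u,w,a_{\alpha\beta}(x),e_{\alpha\beta}(x)$ at $(x^k,\alpha_k,\beta_k)$.

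**Lemma 4.** *Suppose that*
$$
\alpha_k\to0,\qquad a_k\to0,\qquad \limsup_{k\to\infty}e_k\le0. \tag{6}
$$
*Then $\{x^k\}$ is bounded, and all its cluster points are normalized Nash equilibria.*

*Proof.* By (4), $x^k-w^k\to0$. Since $w^k\in X$, the sequence $\{x^k\}$ is bounded and its cluster points lie in $X$. For fixed $y\in X$,
$$
\begin{aligned}
\Psi(x^k,y)&\le\Psi(x^k,u^k)+O(\alpha_k)\\
&\le\Psi(x^k,w^k)+\beta_k(x^k-w^k)^T(w^k-u^k)+O(\alpha_k)\\
&=\Psi(x^k,w^k)+e_k+O(\alpha_k).
\end{aligned} \tag{7}
$$
The three steps use the maximality of $u^k$, inequality (5) at $u^k$, and the definition of $e_k$. The errors are $O(\alpha_k)$ because $x^k,u^k,w^k$ are bounded.

If $x^k\to x^*$ along a subsequence, then $w^k\to x^*$ along it too, and (7) yields $\Psi(x^*,y)\le\Psi(x^*,x^*)=0$. ∎

The point of the next lemma is that its constant does not depend on $\beta$.

**Lemma 5.** *For every bounded set $B\subset\mathbb R^n$ and every $\alpha_0>0$, there is a constant $C$ such that*
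$$
V_{\alpha\beta}(x)\le C\bigl(1+\|\nabla V_{\alpha\beta}(x)\|\bigr)
$$
*whenever $x\in B$, $0<\alpha\le\alpha_0$, and $\beta>\alpha$.*

*Proof.* The functions $\Psi(x,y)$, $\nabla_x\Psi(x,y)$, and $x-y$ are bounded on $B\times X$. With $p=\beta(x-w)$, the definition of $V_{\alpha\beta}$ and (2) therefore give
$$
V_{\alpha\beta}(x)=\tfrac12p^T(x-w)+O(1),\qquad \nabla V_{\alpha\beta}(x)=p+O(1),
$$
uniformly in the stated range of $x,\alpha,\beta$. Substitute the second relation into the first, and use that $x-w$ is bounded. ∎

## 4. Two Methods for Solving the GNEP

The two methods below are Algorithms 9 and 11 of [7]. As usual, a descent method never increases the function to which it is applied.

**Algorithm 6.** The data are $x^0\in\mathbb R^n$, $\beta_0>\alpha_0>0$, and numbers $\varepsilon_k>0$, $\eta_k\ge0$, $\lambda_k\in[0,1)$ with
$$
\varepsilon_k\to0,\qquad \frac{\eta_k}{1-\lambda_k}\to0,\qquad \sum_{k\ge1}(1-\lambda_k)=\infty.
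$$

*Iteration $k\ge1$.* Select $0<\alpha_k\le\alpha_{k-1}/2$, $\beta_k\ge2\beta_{k-1}$, and a point $\hat x^k$ such that
$$
a_{\alpha_k\beta_k}(\hat x^k)\le\eta_k+\lambda_ka_{k-1}. \tag{8}
$$
Starting from $\hat x^k$, run a descent method on $V_{\alpha_k\beta_k}$, safeguarded by the direction $y_{\alpha_k}(x)-y_{\beta_k}(x)$. Stop at a point $x^k$ with $e_k\le\varepsilon_k$.

**Theorem 7** ([7, Theorem 10]). *Under Assumption 1, let $\{x^k,\alpha_k,\beta_k\}_{k\ge0}$ be produced by Algorithm 6. Then $\alpha_k\to0$, $\beta_k\to\infty$, the sequence $\{x^k\}$ is bounded, and all its cluster points are normalized Nash equilibria.*

*Proof.* The limits of $\alpha_k$ and $\beta_k$ and the bound $\limsup e_k\le0$ are built into the algorithm. By Lemma 4, it remains to show that $a_k\to0$, which follows by a standard recursion argument (cf. [10, Section 2.2]).

Descent and (8) give $0\le a_k\le\eta_k+\lambda_ka_{k-1}$. Given $\delta>0$, choose $K$ so that $\eta_k\le\delta(1-\lambda_k)$ for $k>K$. For these $k$ we have $a_k-\delta\le\lambda_k(a_{k-1}-\delta)$, and hence
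$$
a_k\le\delta+a_K\prod_{j=K+1}^k\lambda_j .
$$
The product tends to zero because $\lambda_j\le\exp(-(1-\lambda_j))$. As $\delta$ is arbitrary, $a_k\to0$. ∎

**Algorithm 8.** The data are $x^0\in\mathbb R^n$, $\beta_0>\alpha_0>0$, summable sequences $\rho_k,\eta_k\ge0$ with $\rho_k+\eta_k>0$, and a continuous function $\phi:\mathbb R_+\to\mathbb R_+$ that vanishes exactly at $0$.

*Iteration $k\ge1$.* Select $0<\alpha_k\le\alpha_{k-1}/2$, and then $\beta_k\ge2\beta_{k-1}$ such that
$$
a_{\alpha_k\beta_k}(x^{k-1})\le(1+\rho_k)a_{k-1}+\eta_k. \tag{9}
$$
Starting from $x^{k-1}$, run a descent method on $V_{\alpha_k\beta_k}$. Its decrease per step is required to be bounded away from zero on every bounded set on which $\|\nabla V_{\alpha_k\beta_k}\|$ is bounded away from zero. If it reaches a point $x$ with
$$
\|\nabla V_{\alpha_k\beta_k}(x)\|\le\phi\bigl(a_{\alpha_k\beta_k}(x)\bigr), \tag{10}
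$$
stop and set $x^k=x$.

**Theorem 9** ([7, Theorem 12]). *Under Assumptions 1 and 2, Algorithm 8 has the following properties.*

*(a) If every iteration produces a point $x^k$, then $\alpha_k\to0$, $\beta_k\to\infty$, the sequence $\{x^k\}$ is bounded, and all its cluster points are normalized Nash equilibria. Moreover, $a_k=O(1/\beta_k)$.*

*(b) If iteration $k$ does not stop, then its descent iterates $z^j$ are bounded, $V_{\alpha_k\beta_k}(z^j)\to0$, and all cluster points of $\{z^j\}$ are normalized Nash equilibria.*

*Proof.* (a) Again $\alpha_k\to0$ and $\beta_k\to\infty$ by construction. Descent and (9) give
$$
1+a_k\le(1+\rho_k+\eta_k)(1+a_{k-1}).
$$
Since $\sum(\rho_k+\eta_k)<\infty$, the sequence $\{a_k\}$ is bounded. So are $\{x^k\}$, by (4), and $\{\phi(a_k)\}$, by continuity. Lemma 5 and (10) now give
$$
(\beta_k-\alpha_k)\,a_k\le C\bigl(1+\phi(a_k)\bigr)=O(1).
$$
Thus $a_k=O(1/\beta_k)\to0$. By (3) and (10), $e_k\le\operatorname{diam}(X)\,\phi(a_k)$, and the right side tends to zero. Lemma 4 applies.

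(b) Write $V=V_{\alpha_k\beta_k}$ and $a=a_{\alpha_k\beta_k}$. By descent and (4), the values $a(z^j)$ decrease to a limit $\ell\ge0$, and $\{z^j\}$ is bounded. The decrease per step tends to zero, so the requirement on the descent method forces $\nabla V(z^j)\to0$.

Since (10) never holds, $\phi(a(z^j))<\|\nabla V(z^j)\|$ for all $j$. Hence $\phi(\ell)=0$, so $\ell=0$ and $V(z^j)\to0$. By continuity, every cluster point is a zero of $V$, and is therefore a normalized Nash equilibrium by Lemma 3. ∎

**Remark 10.** A value of $\beta_k$ satisfying (9) always exists, so (a) and (b) cover all cases. To see this, fix $x=x^{k-1}$ and $\alpha_k$. Since $\Psi(x,\cdot)$ is bounded on $X$, we have $V_\beta(x)=-\frac\beta2\operatorname{dist}(x,X)^2+O(1)$ as $\beta\to\infty$. Together with (4), this gives
$$
\lim_{\beta\to\infty}a_{\alpha_k\beta}(x)=\tfrac12\operatorname{dist}(x,X)^2\le a_{k-1}.
$$
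If $a_{k-1}>0$, the right side of (9) exceeds $a_{k-1}$, so every sufficiently large $\beta_k$ works. If $a_{k-1}=0$, then $x$ is a normalized Nash equilibrium. In that case $V_t(x)=0$ for every $t>0$, and the left side of (9) vanishes.
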